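\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{col}{Corollary}
\newdefinition{df}{Definition}
\newdefinition{rmk}{Remark}
\newproof{pf}{\bf Proof}
\newcommand{\En}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{How many links must adapt? Guaranteed-performance leader-follower consensus with partially adaptive weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The leader-follower protocol of Xi, Yang, Liu and Zheng adapts only the links at the leader, and takes its gains from a Riccati inequality with a translation factor $\gamma$. This paper asks which links, and how many, have to adapt for consensus to hold for every design admitted by that inequality. The topology is connected and undirected, and the remaining links keep unit weight. A set of adaptive links is shown to suffice if and only if contracting it leaves a grounded eigenvalue of at least $\gamma/2$, and an a priori cost bound is then given. For $N$ agents with minimum degree $\delta$, at most $(\gamma/2+2\sqrt{2\gamma}+6)N/(\delta+1)$ links, chosen offline, have to adapt. This count is asymptotically exact on all connected regular graphs when $\gamma\to\infty$ and $\gamma/\delta\to0$. For $\gamma\le2$, the minimum number is determined up to constant factors on all vertex-transitive graphs of bounded degree and sufficiently large diameter, in terms of ball sizes alone. On large periodic grids of dimension one, two, three and at least four, the fraction of links that must adapt has order $1$, $\sqrt\gamma$, $\gamma\ln(1/\gamma)$ and $\gamma$, respectively, as $\gamma\to0$.
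\end{abstract}

\end{frontmatter}

\section{Introduction}\label{s1}

Leader-follower consensus requires a group of agents to track a leader by using relative information from their neighbors. For high-order agents, the coupling needed for this task depends on the interaction topology, and a gain that works in a small network can fail in a large one. Tegling \emph{et al.} \cite{tegling} proved that, with fixed relative state feedback on undirected graphs of bounded degree, this failure is unavoidable for integrator chains of order three or more.

Adaptive interaction weights are the usual remedy. In \cite{delellis,li1,li2}, every link increases its weight in response to the disagreement across it. Each such link needs an additional state and an adjustable gain, so it is desirable to have few of them. Yu \emph{et al.} \cite{yu} gave a sufficient criterion for networks in which only some weights are tuned, and showed that a connected spanning subgraph of adaptive links is enough. For $N$ agents, this takes $N-1$ links.

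Xi \emph{et al.} \cite{xi} proposed a much sparser arrangement for guaranteed-performance consensus. Their leader-follower protocol adapts only the links at the leader and keeps all other weights equal to one. The gains come from a Riccati inequality with a translation factor $\gamma>0$. Their analysis supposes that an auxiliary weight between the leader and every follower, adjacent or not, stays bounded. Section \ref{s4} shows that this supposition can fail, and consensus with it. Thus the links at the leader can be too few, while a spanning tree is always enough. Three questions arise: (i) Which sets of adaptive links are enough for a given $\gamma$? (ii) How small can such a set be? (iii) Which features of the topology decide its size?

This paper studies these questions, where a set of links is called sufficient if it yields consensus for every design satisfying the Riccati inequality. Put $\theta=\gamma/2$, and let $\tau$ be the least size of a sufficient set. Firstly, the sufficient sets are characterized by one eigenvalue. Then it is proved that
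\[
\frac{\theta N}{\Delta+\theta}-1\le\tau\le\bigl(\theta+4\sqrt\theta+6\bigr)\frac{N}{\delta+1}
\]
on every connected undirected graph with minimum degree $\delta$ and maximum degree $\Delta$. Finally, for $\theta\le1$ and vertex-transitive graphs of bounded degree whose diameter is large compared with $\theta^{-1/2}$, it is proved that
\[
\tau\asymp\theta N\sum_{r=1}^{\lceil\theta^{-1/2}\rceil}\frac{r^2}{\beta(r)},
\]
where $\beta(r)$ is the number of agents in a ball of radius $r$.

These results differ from the closest earlier work in three respects. Firstly, the criterion is necessary as well as sufficient. Its sufficiency follows the Lyapunov argument of \cite{delellis,li2,yu}, while its necessity holds for every way of varying the selected weights over nonnegative values. Secondly, for fixed $\gamma$ the count $N-1$ of \cite{yu} is reduced to the optimal worst-case order $N/\delta$. Connected dominating sets do not give this order, since they can require about $N\ln\delta/\delta$ vertices \cite{cwy,alon}. Thirdly, the lower bounds cover arbitrary sets of links, including clusters that are detached from the leader. Such clusters do not occur for grounded Laplacians \cite{pirani}, or in the problem of Tilli and Zucco \cite{tz}, who maximize the first eigenvalue of a planar domain over connected Dirichlet sets of given length. Their result is a continuum counterpart of the two-dimensional case below.

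Section \ref{s2} states the problem and proves the criterion. Section \ref{s3} estimates the minimum number of adaptive links. Section \ref{s4} gives examples, and Section \ref{s5} concludes.

\emph{Notations}: $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, sum and maximum norms, and $e_i$ is the $i$th coordinate vector. Inequalities between symmetric matrices refer to definiteness. Graph distance is denoted by $\dist$, and balls are closed. A vertex set is connected if it induces a connected subgraph. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

\section{Consensualization with partially adaptive weights}\label{s2}

This section introduces the protocol with an arbitrary set of adaptive links and determines when that set is sufficient.

\subsection{Problem description}

Let $G$ be a connected simple undirected graph on $\{1,\dots,N\}$, $N\ge2$, with link set $E$, neighbor sets $N_i$, minimum degree $\delta$ and maximum degree $\Delta$. Agent 1 is the leader and ignores its neighbors. The dynamics are
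\begin{equation}\label{sys}
\dot x_1=Ax_1,\qquad \dot x_i=Ax_i+Bu_i\quad(i=2,\dots,N),
\end{equation}
with $A\in\mathbb R^{d\times d}$ and $B\in\mathbb R^{d\times p}$. For a set $F\subseteq E$ of adaptive links, consider
\begin{equation}\label{prot}
\begin{aligned}
u_i&=K_u\sum_{k\in N_i}w_{ik}(x_k-x_i),\\
\dot w_{ik}&=\begin{cases}(x_k-x_i)^TK_w(x_k-x_i),&\{i,k\}\in F,\\0,&\{i,k\}\in E\setminus F,\end{cases}
\end{aligned}
\end{equation}
where $w_{ik}=w_{ki}$ and $w_{ik}(0)=1$. The leader-follower protocol of \cite{xi} is the case in which $F$ consists of the links at the leader. With $\xi_i=x_i-x_1$, the cost used there is
\begin{equation}\label{cost}
J_l=\int_0^\infty\Bigl(\sum_{i\in N_1}\xi_i^TQ\xi_i+\frac1{N-1}\sum_{i,k=2}^N(\xi_i-\xi_k)^TQ(\xi_i-\xi_k)\Bigr)\mathrm dt .
\end{equation}

Fix $\gamma>0$ and write $\theta=\gamma/2$ throughout. A design $(A,B,Q,P)$, of any dimensions, is \emph{admissible} if $Q=Q^T>0$, $P=P^T>0$ and
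\begin{equation}\label{ric}
PA+A^TP-\gamma PBB^TP+3Q\le0 .
\end{equation}
Its gains are $K_u=B^TP$ and $K_w=PBB^TP$. Every stabilizable pair $(A,B)$ has an admissible design for each $Q>0$.

\begin{df}
The set $F$ is \emph{sufficient} if, for every admissible design and all initial states, system \eqref{sys} with protocol \eqref{prot} satisfies $\xi_i(t)\to0$ for all $i$. The least size of a sufficient set is denoted by $\tau=\tau(G,\gamma)$.
\end{df}

\subsection{An exact consensualization criterion}

For $f\in\mathbb R^N$, put $\En_F(f)=\sum_{\{i,k\}\in F}(f_i-f_k)^2$. Write $\En(f)=\En_E(f)=f^TLf$, where $L$ is the Laplacian matrix of $G$. Define
\[
\mathcal H_F=\{f\in\mathbb R^N: f_1=0,\ \En_F(f)=0\},\qquad
\lambda_F=\min_{0\ne f\in\mathcal H_F}\frac{\En(f)}{\|f\|^2},
\]
with $\lambda_F=\infty$ if $\mathcal H_F=\{0\}$. This is the least grounded eigenvalue of the graph obtained by contracting $F$, when each contracted cluster has mass equal to its number of agents.

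\begin{thm}\label{t1}
The set $F$ is sufficient if and only if $\lambda_F\ge\theta$. More precisely, the following hold.

(i) Let $\lambda_F\ge\theta$. For an admissible design, choose $\varepsilon\in(0,1)$ with $\varepsilon\gamma K_w\le Q$, and put $\mu=|F|^2(\theta+2\Delta/\varepsilon)$. Then $\xi_i(t)\to0$, all weights converge, and
\[
J_l\le\frac32\Bigl(\sum_{i=2}^N\xi_i^T(0)P\xi_i(0)+|F|\mu^2\Bigr).
\]

(ii) Let $\lambda_F<a<\theta$. The scalar design $A=a$, $B=P=1$, $Q=(\gamma-2a)/3$ is admissible, and $\xi_2(0)=\dots=\xi_N(0)=1$ gives $\max_i\xi_i(t)\ge e^{(a-\lambda_F)t}$. This remains true if the weights on $F$ are arbitrary nonnegative locally integrable functions of time.
\end{thm}

\begin{pf}
(i) Let $f_1=0$, and write $f=g+h$ with $g\in\mathcal H_F$ and $h\perp\mathcal H_F$. Choose a root in each component of the spanning subgraph with link set $F$, taking the leader as one root. At most $|F|$ vertices are not roots. At each of them, $f$ differs from its value at the root by at most $(|F|\En_F(f))^{1/2}$. Since $\|h\|$ is the distance from $f$ to $\mathcal H_F$, it follows that $\|h\|^2\le|F|^2\En_F(f)$. Moreover, $\En(h)\le2\Delta\|h\|^2$ gives
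\[
\En(f)\ge(1-\varepsilon)\En(g)-\varepsilon^{-1}\En(h)\ge(1-\varepsilon)\theta\|f\|^2-(\theta+2\Delta/\varepsilon)\|h\|^2 .
\]
Hence
\begin{equation}\label{pen}
\En(f)+\mu\En_F(f)\ge(1-\varepsilon)\theta\|f\|^2\qquad\text{whenever }f_1=0 .
\end{equation}

Consider
\[
V=\sum_{i=2}^N\xi_i^TP\xi_i+\sum_{\{i,k\}\in F}(w_{ik}-1-\mu)^2 ,
\]
and put $\sigma_{ik}=\|K_u(\xi_i-\xi_k)\|^2$. Because $\xi_1=0$,
\[
\dot V=\sum_i\xi_i^T(PA+A^TP)\xi_i-2\sum_{\{i,k\}\in E}\sigma_{ik}-2\mu\sum_{\{i,k\}\in F}\sigma_{ik}.
\]
Apply \eqref{pen} to each coordinate of the vectors $K_u\xi_i$, and then use \eqref{ric}. This yields
\[
\dot V\le\sum_i\xi_i^T(-3Q+\varepsilon\gamma K_w)\xi_i\le-2\sum_i\xi_i^TQ\xi_i .
\]
So the errors and weights are bounded, and the nondecreasing weights converge. The errors are square integrable and have bounded derivatives, so they tend to zero. The integrand of \eqref{cost} is at most $3\sum_i\xi_i^TQ\xi_i$, whence $J_l\le\frac32V(0)$.

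(ii) Inequality \eqref{ric} holds with equality, and the followers satisfy
\[
\dot\xi_i=a\xi_i-\sum_{k\in N_i}w_{ik}(\xi_i-\xi_k).
\]
Since $\|\xi(t)\|\le e^{at}\|\xi(0)\|$, the solution exists for all $t\ge0$. The off-diagonal coefficients are nonnegative, so $\xi_i(t)>0$ for $i\ge2$. Choose $f\in\mathcal H_F$ with $\|f\|=1$ and $\En(f)=\lambda_F$. For two followers, the discrete Picone inequality reads
\[
(\xi_i-\xi_k)\Bigl(\frac{f_i^2}{\xi_i}-\frac{f_k^2}{\xi_k}\Bigr)
=f_i^2+f_k^2-f_i^2\frac{\xi_k}{\xi_i}-f_k^2\frac{\xi_i}{\xi_k}\le(f_i-f_k)^2 .
\]
In the derivative below, a link $\{1,i\}$ contributes $-w_{i1}f_i^2=-w_{i1}(f_i-f_1)^2$. Therefore, almost everywhere,
\[
\frac{\mathrm d}{\mathrm dt}\sum_{i=2}^Nf_i^2\ln\xi_i\ge a-\sum_{\{i,k\}\in E}w_{ik}(f_i-f_k)^2=a-\lambda_F .
\]
The equality holds because $f_i=f_k$ on every link whose weight varies. Integration proves the claim. $\Box$
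\end{pf}

\begin{rmk}\label{r1}
Call a vertex set $U$ \emph{grounding} if $\En(f)\ge\theta\|f\|^2$ for all $f$ that vanish on $U$. Supersets of grounding sets are grounding. If $U$ is grounding, connected and contains the leader, then a spanning tree of $U$ is sufficient by Theorem \ref{t1}, so $\tau\le|U|-1$. The choice $U=\{1,\dots,N\}$ recovers the count $N-1$ of \cite{yu}.
\end{rmk}

\section{Minimum number of adaptive links}\label{s3}

This section first gives two selection lemmas. They are then applied to general topologies and to vertex-transitive topologies.

\subsection{Two selection lemmas}

The first lemma shows that imposing a few linear constraints from a family controls the whole family. It is a form of the lower barrier argument of Batson, Spielman and Srivastava \cite{bss}; see Ravichandran \cite{rav} for principal submatrices. A proof is included for completeness.

\begin{lem}\label{l1}
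Let $M=M^T>0$, let $a_1,\dots,a_n$ be vectors, and put $\Phi=\sum_ja_j^TM^{-1}a_j$. For every integer $m\ge0$, there is a set $\mathcal I$ of at most $m$ indices such that
\[
\sum_{j=1}^n(a_j^Tf)^2\le\frac{\Phi}{m+1}f^TMf\qquad\text{whenever }a_j^Tf=0\text{ for all }j\in\mathcal I .
\]
\end{lem}

\begin{pf}
We may assume $m<n$. Let $H=H^T>0$ have order at least two, with $\tr H^{-1}\le1/\eta$. Then $H-\eta I>0$. We claim that one row and the corresponding column can be deleted from $H-\eta I$ so that the inverse of the remaining matrix has trace at most $\tr H^{-1}$.

Put $X=(H-\eta I)^{-1}$. Let $z_i$ and $y_i$ be corresponding eigenvalues of $X$ and $H^{-1}$, so that $z_i-y_i=\eta z_iy_i$. Let $s=\sum_i(z_i-y_i)$. From $\eta\sum_iy_i\le1$ and the Cauchy--Schwarz inequality,
\[
s\sum_iy_i\le\sum_iz_iy_i,\qquad
s^2\le\eta^2\Bigl(\sum_iy_i\Bigr)\sum_iz_i^2y_i\le\sum_iz_i(z_i-y_i).
\]
Adding these gives $s\tr X\le\tr X^2$, so $(X^2)_{jj}/X_{jj}\ge s$ for some $j$. After index $j$ is deleted, the inverse has trace $\tr X-(X^2)_{jj}/X_{jj}\le\tr H^{-1}$. This proves the claim.

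Now put $Z=M^{-1/2}[a_1,\dots,a_n]$. For $\varepsilon>0$, take $H=(Z^TZ+\varepsilon I)^{-1}$ and $\eta=1/(\Phi+n\varepsilon)$. Apply the claim $m$ times, and let $\mathcal I$ be the set of deleted indices. The remaining principal submatrix $H'$ of $H$ satisfies $H'-m\eta I>0$ and $\tr(H'-m\eta I)^{-1}\le1/\eta$. Hence $H'\ge(m+1)\eta I$. If $g=Z^TM^{1/2}f=(a_j^Tf)_j$ vanishes on $\mathcal I$, then $ZHZ^T\le I$ gives
\[
(m+1)\eta\|g\|^2\le g^THg\le f^TMf .
\]
Let $\varepsilon\to0$ along a sequence on which $\mathcal I$ is constant. $\Box$
\end{pf}

The second lemma is a standard packing argument.

\begin{lem}\label{l2}
Let $r\ge1$ be an integer, and suppose that every ball of radius $r$ has at least $b$ vertices. Then there is a connected set $T$ containing the leader such that $|T|\le(2r+1)N/b$ and every vertex is within distance $2r$ of $T$.
\end{lem}

\begin{pf}
Start with $T=\{1\}$. While some vertex has distance exactly $2r+1$ from $T$, add a shortest path from $T$ to it. These vertices and the leader are centers of disjoint balls of radius $r$, so there are at most $N/b$ of them. $\Box$
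\end{pf}

\subsection{Bounds for general topologies}

The following bounds involve neither the algebraic connectivity nor the diameter.

\begin{thm}\label{t2}
For every connected graph $G$ and every $\theta>0$,
\begin{equation}\label{deg}
\frac{\theta N}{\Delta+\theta}-1\le\tau\le\bigl(\theta+4\sqrt\theta+6\bigr)\frac N{\delta+1}.
\end{equation}
The upper bound is met by a tree containing the leader.
\end{thm}

\begin{pf}
The lower bound uses the test vector familiar from grounded Laplacians \cite{pirani}. Let $F$ be sufficient, and let $S$ consist of the leader and the vertices joined to it by paths in $F$. Then $|S|\le|F|+1$. The indicator of the complement of $S$ lies in $\mathcal H_F$, so $\theta(N-|S|)\le\Delta|S|$. This is the lower bound.

For the upper bound, we first find a small grounding set. Put $W=N/(\delta+1)\ge1$, $q=\sqrt\theta$ and $M=L+qI$. For each vertex $i$,
\[
f^TMf\ge qf_i^2+\sum_{k\in N_i}\bigl((f_i-f_k)^2+qf_k^2\bigr)\ge\frac{q(\delta+1)}{1+q}f_i^2 .
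\]
Since $(M^{-1})_{ii}=\max_{f\ne0}f_i^2/(f^TMf)$, this gives $\tr M^{-1}\le(1+1/q)W$. Apply Lemma \ref{l1} with $a_j=e_j$ and $m=\lfloor(1+q)^2W\rfloor$. It provides a set $\mathcal I$ of at most $(1+q)^2W$ vertices such that $f^TMf\ge(q^2+q)\|f\|^2$ whenever $f$ vanishes on $\mathcal I$. Thus $\mathcal I$ is grounding.

Next, we connect this set by greedy merging, as is done for dominating sets in \cite{alon}. Take $T$ from Lemma \ref{l2} with $r=1$, so that $|T|\le3W$. Start with $U=T\cup\mathcal I$, and let $c$ be the number of components of $U$. Initially $c-W\le|\mathcal I|\le(1+q)^2W$.

Suppose that $c>2W$, and choose one vertex in each component. Their balls of radius one have total size at least $c(\delta+1)$, so some vertex lies in at least $c/W>2$ of these balls. It is outside $U$, and adding it to $U$ lowers $c$ by at least $c/W-1$. The new value of $c-W$ is therefore at most $1-1/W$ times the old one. After at most $\lceil2W\ln(1+q)\rceil\le2qW+1$ additions, one has $c\le2W$.

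At most $2W-1$ components now remain apart from the one containing $T$. Each is within distance two of $T$, and can be joined to it by one further vertex. The resulting set is connected and grounding, contains the leader, and has size at most
\[
3W+(1+q)^2W+2qW+2W=(q^2+4q+6)W .
\]
Remark \ref{r1} completes the proof. $\Box$
\end{pf}

For regular graphs, the two sides of \eqref{deg} can be compared directly.

\begin{col}\label{c1}
If $G$ is connected and $\delta$-regular and $1\le\theta\le\delta$, then $\theta N/(2\delta)\le\tau+1\le12\theta N/\delta$. Moreover,
\[
\tau=(1+o(1))\frac{\gamma N}{2\delta}\qquad\text{as }\gamma\to\infty\text{ and }\gamma/\delta\to0,
\]
uniformly over all connected $\delta$-regular graphs.
\end{col}

\begin{rmk}\label{r2}
The term of order $N/\delta$ in \eqref{deg} is needed however small $\theta$ is. For $\delta\ge2$, arrange cliques in a row with the sizes $1,\delta-1,1$ repeated periodically, and add a clique of size $\delta$ at each end. Join consecutive cliques completely, and place the leader at one end. The minimum degree is $\delta$, and at most $\delta$ links join two consecutive cliques. If none of these links is adaptive, the indicator of the far side lies in $\mathcal H_F$. For sufficient $F$, that side then has at most $\delta/\theta$ vertices. Hence $\tau\ge(3-o(1))N/(\delta+1)$ as $N\to\infty$ with $\delta$ and $\theta$ fixed.
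\end{rmk}

\subsection{Bounds for vertex-transitive topologies}

For small $\theta$, the degree no longer determines $\tau$. The next theorem identifies what does when $G$ is vertex-transitive, that is, when any vertex can be mapped to any other by an automorphism. All balls of radius $r$ then have the same size $\beta(r)$.

\begin{thm}\label{t3}
There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\theta\le1$, and let $G$ be connected and vertex-transitive, with degree $\delta$ and diameter at least $16\lceil\sqrt{\delta/\theta}\,\rceil$. Put
\[
R=\lceil\theta^{-1/2}\rceil,\qquad\Psi=\sum_{r=1}^R\frac{r^2}{\beta(r)} .
\]
Then
\[
\frac{c_0}{\delta}\,\theta N\Psi\le\tau\le C_0\,\theta N\Psi .
\]
The upper bound is met by a tree containing the leader.
\end{thm}

\begin{pf}
For the upper bound, Lemma \ref{l1} is applied to averages over shortest paths instead of values at single vertices. Connecting a selected path then costs only a constant multiple of its size. We will use that, for integers $1\le s\le R$,
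\begin{equation}\label{dy}
\frac{s^3}{\beta(s)}\le8\sum_{s/2<r\le s}\frac{r^2}{\beta(r)}\le8\Psi .
\end{equation}
Let $\ell=\lceil1/(2\sqrt\theta)\rceil$, so that $\ell\le R$ and $(\ell-1)^2\le1/(4\theta)\le\ell^2$. Fix a shortest path with vertex set $\Pi=\{v_0,\dots,v_{\ell-1}\}$, listed in order. Put $a=\ell^{-1}\sum_{v\in\Pi}e_v$ and $M=L+\theta I$.

\emph{Step 1: the energy of a path.} We show that
\begin{equation}\label{energy}
a^TM^{-1}a\le C_1\Psi/\ell
\end{equation}
with an absolute constant $C_1$. The tools are averaging over balls, as in \cite{csc}, and random paths and mass transport \cite{lp}.

A \emph{hop of range $r$} from a vertex $y$ chooses a uniform vertex in the ball of radius $r$ about $y$, and moves there along a uniformly chosen shortest path. Let $\pi_r^y(i,k)$ be the probability that it traverses the arc $(i,k)$, an ordered pair of neighbors. Then $\|\pi_r^y\|_1\le r$. By transitivity, $\sum_y\sum_k\pi_r^y(i,k)$ does not depend on $i$, and its sum over $i$ is at most $Nr$. Hence
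\begin{equation}\label{mt}
\sum_y\pi_r^y(i,k)\le r\qquad\text{for every arc }(i,k).
\end{equation}

Let $j_0\ge0$ be the least integer with $2^{j_0}\ge\ell$. Starting from $v$, make successive hops of ranges $2^0,2^1,\dots,2^{j_0}$. Let $\phi_j^v(i,k)$ be the probability that the hop of range $2^j$ traverses $(i,k)$. After a hop of range $r$, each position has probability at most $1/\beta(r)$. Thus \eqref{mt} gives
\begin{equation}\label{flow}
\|\phi_j^v\|_1\le2^j,\qquad\|\phi_j^v\|_\infty\le2^j/\beta_j,\qquad\text{where }\beta_j=\beta(\lceil2^{j-1}\rceil).
\end{equation}
For $j=0$, the second bound holds because each arc leaving $v$ has probability $1/\beta(1)$. Also, $\phi_j^v$ is supported within distance $2^{j+1}-1$ of $v$.

Start from a uniform vertex of $\Pi$. Let $\nu$ be the distribution of the final position, and put $\phi=\ell^{-1}\sum_{v\in\Pi}\sum_j\phi_j^v$. Telescoping along the trajectory gives
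\[
a^Tf=\sum_{(i,k)}\phi(i,k)(f_i-f_k)+\nu^Tf .
\]
Each link yields two arcs, so $(a^Tf)^2\le(2\|\phi\|^2+\|\nu\|^2/\theta)f^TMf$ by the Cauchy--Schwarz inequality. Therefore
\begin{equation}\label{dual}
a^TM^{-1}a\le2\|\phi\|^2+\|\nu\|^2/\theta .
\end{equation}

Let $j'\le j$. By \eqref{flow}, $\langle\phi_{j'}^{v'},\phi_j^v\rangle\le2^{j'+j}/\beta_j$, and this product vanishes unless $\dist(v,v')<2^{j+2}$. Because $\Pi$ is a shortest path, each $v\in\Pi$ has at most $2^{j+3}$ such vertices $v'\in\Pi$. Summing over $j'\le j$, we obtain
\[
\|\phi\|^2\le\frac2\ell\sum_{j=0}^{j_0}2^{j+3}\,\frac{2^{2j+1}}{\beta_j}
=\frac{32}\ell\sum_{j=0}^{j_0}\frac{8^j}{\beta_j}\le\frac{32\cdot65\,\Psi}\ell .
\]
In the last step, the term $j=0$ is at most $\Psi$. The other terms total at most $64\Psi$, by the first inequality of \eqref{dy} with $s=2^{j-1}$. Furthermore, $\|\nu\|^2/\theta\le4\ell^2/\beta(\ell)\le32\Psi/\ell$. Now \eqref{energy} follows from \eqref{dual}.

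\emph{Step 2: selecting and connecting paths.} Let $\Gamma$ be the automorphism group of $G$, and let $\mathbb E$ denote the average over $g\in\Gamma$. Put $a_g=\ell^{-1}\sum_{v\in\Pi}e_{gv}$. The vertex $gv_j$ is uniformly distributed, so any given arc equals $(gv_j,gv_{j+1})$ with probability at most $1/N$. Hence
\[
N\mathbb Ef_{gv_0}^2=\|f\|^2,\qquad N\mathbb E(f_{gv_j}-f_{gv_{j+1}})^2\le2\En(f).
\]
Minkowski's inequality gives $N\mathbb E(a_g^Tf-f_{gv_0})^2\le(\ell-1)^2\En(f)/2$, and so
\begin{equation}\label{frame}
\|f\|^2\le2N\mathbb E(a_g^Tf)^2+\frac{\En(f)}{4\theta}.
\end{equation}

Apply Lemma \ref{l1} to the vectors $\sqrt{N/|\Gamma|}\,a_g$, for which $\Phi=Na^TM^{-1}a$, with $m=\lfloor8\theta\Phi\rfloor$. This selects at most $m$ images of $\Pi$. If $f$ vanishes on all of them, then \eqref{frame} yields
\[
\|f\|^2\le\frac{\En(f)+\theta\|f\|^2}{4\theta}+\frac{\En(f)}{4\theta},
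\]
and hence $\En(f)\ge\theta\|f\|^2$. The union of the selected paths is thus grounding.

Take $T$ from Lemma \ref{l2} with $r=\ell$, and join each selected path to $T$ with at most $2\ell$ further vertices. By Remark \ref{r1}, \eqref{dy} and \eqref{energy},
\[
\tau\le\frac{3\ell N}{\beta(\ell)}+3\ell m\le(96+24C_1)\,\theta N\Psi .
\]

\emph{Step 3: absorbing detached adaptive links.} For the lower bound, let $F$ be any sufficient set. Start with $S=\{1\}$. Suppose that some path of positive length has its first vertex in $S$, all its other vertices outside $S$, and at least half of its links in $F$. Add its vertices to $S$, and repeat as long as possible. No link is used twice, so the final set $S$ is connected and $|S|\le2|F|+1$.

Let $h(v)$ be the least number of links outside $F$ on a path from $S$ to $v$. Then $h\in\mathcal H_F$, and $h$ changes by at most one across each link. A minimizing path can be taken to meet $S$ only at its first vertex. The stopping rule therefore gives
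\begin{equation}\label{hd}
\dist(v,S)\le2h(v).
\end{equation}

We next check that $|F|\ge R$. Put $\rho=\lceil\sqrt{\delta/\theta}\,\rceil\ge R$. Theorem \ref{t1}, applied to $f=\min\{h,\rho\}\in\mathcal H_F$, gives
\[
\delta\,|\{h\ge\rho\}|\le\theta\|f\|^2\le\En(f)\le\delta\,|\{h<\rho\}| .
\]
So at least $N/2$ vertices have $h<\rho$. By \eqref{hd}, they lie within distance $r_0=2|F|+2\rho-2$ of the leader. By transitivity, $G$ cannot contain three disjoint balls of radius $r_0$. Its diameter is thus at most $4r_0+1<8(|F|+\rho)$, and the hypothesis on the diameter gives $|F|>\rho\ge R$.

\emph{Step 4: the lower bound.} In this step, $j$ ranges over the integers with $1\le2^j\le R$. Some walk of length at most $4|F|$ visits all of $S$. Mark its first vertex and every $2^{j+1}$th vertex thereafter. There are at most $2|F|/2^j+1\le3|F|/2^j$ marks. By \eqref{hd}, a vertex with $h\le2^{j+1}$ is within distance $2^{j+3}$ of a mark. Hence
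\begin{equation}\label{vol}
|\{h\le2^{j+1}\}|\le n_j:=\frac{3|F|\beta(2^{j+3})}{2^j}.
\end{equation}
Put $b_j=8^j/\beta(2^{j+3})$, so that $b_jn_j=3\cdot4^j|F|$. Call $j$ \emph{thin} if $n_j\le N/2$, and \emph{thick} otherwise. Since $R^2\le4/\theta$,
\begin{equation}\label{thick}
\sum_{j\text{ thick}}b_j\le\frac{6|F|}N\sum_j4^j\le\frac{32|F|}{\theta N}.
\end{equation}

Let $b$ be the sum of $b_j$ over the thin indices, and suppose that $b>0$. Let $\psi$ be the continuous function with $\psi(0)=0$ that rises linearly by $b_j$ on $[2^j-1,2^{j+1}-1]$ for each thin $j$, and has slope zero elsewhere. Then $f=\psi\circ h\in\mathcal H_F$. By \eqref{vol} for the largest thin index, $f=b$ on at least $N/2$ vertices. At most $\delta n_j$ links have both values of $h$ in the $j$th interval. Therefore
\[
\frac{\theta Nb^2}2\le\En(f)\le\sum_{j\text{ thin}}\delta n_j\frac{b_j^2}{4^j}=3\delta|F|b .
\]
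Together with \eqref{thick}, this gives $\sum_jb_j\le(6\delta+32)|F|/(\theta N)$, also when $b=0$.

The terms of $\Psi$ with $2^{j+3}\le r<2^{j+4}$ total at most $2^{11}b_j$. Those with $r\le7$ total at most $140/(\delta+1)$. From \eqref{deg}, $\theta\le1$ and $|F|\ge1$, one has $1/(\delta+1)\le2|F|/(\theta N)$. Consequently
\[
\theta N\Psi\le\bigl(280+2^{11}(6\delta+32)\bigr)|F| ,
\]
which proves the lower bound. $\Box$
\end{pf}

\begin{rmk}\label{r3}
The gains in \eqref{prot} do not depend on the topology, but the sets in Theorems \ref{t2} and \ref{t3} are chosen offline from it. Some nonlocal information is unavoidable. Consider a deterministic rule that decides the status of a link from the subgraph within distance $r$ of that link, and that returns a sufficient set on every connected graph. On a regular graph of degree at least two and girth greater than $2r+2$, each such subgraph is a tree. It also occurs in a graph where the link is a bridge with more than $1/\theta$ agents on the side away from the leader. That bridge must adapt by Theorem \ref{t1}. Hence the rule selects every link of the regular graph.
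\end{rmk}

\section{Illustrative examples}\label{s4}

This section applies the results to adaptation at the leader and to two classes of large networks. All values are obtained analytically.

\subsection{Adaptation at the leader only}

Take the links $\{1,2\}$, $\{2,3\}$ and $\{2,4\}$, with only $\{1,2\}$ adaptive. Then $\lambda_F=1$, so $F$ is sufficient exactly when $\gamma\le2$. For $\gamma=16$, the design $A=B=Q=1$, $P=1/2$ is admissible, and
\[
x_3(t)-x_4(t)=e^{t/2}\bigl(x_3(0)-x_4(0)\bigr)
\]
whatever the weight $w_{12}$ does. Thus the boundedness supposition behind \cite[Theorem 2]{xi} cannot be omitted.

No choice of $\gamma$ makes the links at the leader sufficient on all graphs. On a path with the leader at one end, the indicator of agents $3,\dots,N$ gives $\lambda_F\le1/(N-2)$. This is below $\theta$ once $N>2+2/\gamma$.

\subsection{Regular networks and periodic grids}

Let $G$ be any connected $199$-regular graph, and let $\gamma=8$. Theorem \ref{t2} gives $4N/203-1\le\tau\le0.09N$. By comparison, full adaptation uses $99.5N$ links and a spanning tree uses $N-1$.

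Now let $G$ be the periodic grid $(\mathbb Z/n\mathbb Z)^D$, which has $DN$ links. Let $\gamma\le1$, and let $n$ be sufficiently large in terms of $D$ and $\gamma$. Then $\beta(r)\asymp r^D$ for $1\le r\le R$, and Theorem \ref{t3} gives
\[
\frac{\tau}{N}\asymp
\begin{cases}
1,&D=1,\\
\sqrt\gamma,&D=2,\\
\gamma\ln(2/\gamma),&D=3,\\
\gamma,&D\ge4,
\end{cases}
\]
with constants depending only on $D$. As $\gamma\to0$, the lower bound of Theorem \ref{t2} has the right order exactly when $D\ge4$, and dimension three is critical.

\section{Conclusions}\label{s5}

On a connected undirected topology, a set of adaptive links gives leader-follower consensus for all designs with translation factor $\gamma$ exactly when its contracted grounded eigenvalue is at least $\gamma/2$. The least size of such a set is asymptotic to $\gamma N/(2\delta)$ on $\delta$-regular graphs when $\gamma\to\infty$ and $\gamma/\delta\to0$. For $\gamma\le2$, it is determined up to constants by ball sizes on vertex-transitive graphs of bounded degree and large diameter. In both regimes, a single tree containing the leader achieves the stated order.

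Two directions remain open. The first is to sharpen the results for small $\gamma$, by finding the exact constants for grids, the right dependence on the degree in Theorem \ref{t3}, and a counterpart without transitivity. The second is to count the links needed by one specified agent model, which can be fewer than the number needed for all admissible designs.

\end{document}
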